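# Nearest-to-Origin Delay in Pipelines of Identical Service DAG Layers Is Polynomial in Depth Exactly When the Merge Carries at Least Half of the Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** DCNC-DAG achieves the capacity of a distributed computing network by combining virtual queues with nearest-to-origin (NTO) scheduling, but its physical queues are only guaranteed to be rate stable. We study how far this guarantee can be strengthened. Consider $H$ identical DAG layers with integer workloads, each pinned to its own unit-capacity node on a wired line, under any bounded i.i.d. arrivals of rate $\lambda>0$ below capacity. Let $b$ be the workload of a layer's final merge function and $a$ the rest of its workload. The mean delay is linear in $H$ if $a<b$ and at most quadratic if $a=b$. If $a>b$, it is superpolynomial at every load, and its upper exponential growth rate is exactly $\gamma=\min\{a/b,\,1/(1-\lambda a)\}$. More precisely, it is within a factor $O(H)$ of $\gamma^H$ for infinitely many $H$, and at least $e^{\Omega(\sqrt H)}$ for all $H$. If $a>b$, $H$ is large, and the last link contends with two lightly loaded wireless links, the backlog diverges almost surely as $\Theta(\gamma^H\log t)$ under every tie-breaking rule. Rate stability of DCNC-DAG therefore cannot be improved to strong stability.

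## 1 Introduction

Many AI services are stacks of similar layers. A mixture-of-experts (MoE) layer, for example, runs an attention function, forks into several experts, and ends with a light merge. A natural deployment gives each layer its own device and streams requests through the resulting pipeline.

Li et al. [1] model such workflows as service directed acyclic graphs (DAGs) and prove that their policy, DCNC-DAG, is throughput-optimal. Its virtual queues are strongly stable. For its physical queues and waiting pools, an induction over hop grades shows that the backlog is $o(t)$ almost surely.

This leaves two questions. Each step of the induction loses a constant factor, so does delay really grow exponentially with depth? And does strong stability pass from the virtual queues to the physical ones?

Existing exponential lower bounds for NTO use an adversary that times its injections [5], [6]. With i.i.d. arrivals, the difficulty is that a burst must grow in the presence of all other traffic, which is being amplified as well.

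We address this with a dichotomy. Either the ordinary backlog is already large at some layer, or a burst of only $O(H)$ slots is amplified through all $H$ layers. Bursts that short occur often enough to make the ordinary backlog large after all.

Our contributions concern the pipelines of Section 3, which have identical layers, fixed placement, integer workloads, and bounded i.i.d. arrivals.

- We show that the mean delay $D_H$ of DCNC-DAG is polynomial in $H$ if and only if the merge carries at least half of a layer's work. The threshold does not depend on the load or the arrival distribution. Serving the oldest request first gives linear delay in all cases.
- For lighter merges we determine the exponent: $\limsup_H D_H^{1/H}=\gamma>1$. The far tail of the stationary backlog has scale $\Theta(\gamma^H)$ at every depth.
- For lighter merges and large $H$, one contended wireless hop makes the backlog $\Theta(\gamma^H\log t)$ at all large times, almost surely. This happens at arbitrarily low utilization.

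We do not prove that $D_H^{1/H}$ converges. The lower bound on the mean that we obtain for *every* depth is $e^{\Omega(\sqrt H)}$.

## 2 Related Work

*Throughput-optimal control with NTO.* UMW [2], UCNC [3], and DCNC-DAG [1] derive physical rate stability by extending Gamarnik's analysis of NTO [4]. They give no lower bound on delay. Bui, Srikant, and Stolyar [7] observe that real traffic should be slightly lighter than the shadow traffic that drives link activation. Section 5 quantifies what happens without that margin.

*Adversarial lower bounds.* Andrews et al. [5] show that nearest-to-source scheduling can have exponential queues, and Weinard [6] extends such bounds to protocols without time stamps. The idea that priority traffic stretches a delay by a constant factor per hop comes from this work. Our bounds need neither an adversary nor cross traffic.

*Long stochastic lines.* On a chain, NTO is the first-buffer-first-served rule, which is stable in re-entrant lines [8], [9]. Backpressure on long lines has polynomial backlog [7], with a phase transition in the load [10]. Our transition is in the workloads. Its mechanism resembles bus bunching [11], and one of its critical cases is the box-ball system [12], [13].

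**Table 1. Closely related results.**

| Reference | Traffic | Conclusion for NTO-type scheduling |
|---|---|---|
| [1]–[3] | i.i.d. | backlog $o(t)$ |
| [5], [6] | adversarial, many routes | exponential worst case |
| [8], [9] | one re-entrant stream | stability |
| This paper | one i.i.d. stream, any load below capacity | threshold and exact upper growth rate of mean delay in pipelines |

We know of no earlier superpolynomial lower bound on the stationary mean delay of NTO under a fixed i.i.d. arrival law.

## 3 System Model

Our instances lie within the model of [1]. We recall the rules that we need.

### 3.1 Distributed Computing Network Model

The network is a directed line $u_1\to\cdots\to u_{H+1}$ with unit node and link capacities. Until Section 5, links do not interfere and are ON and activated in every slot. Service is work-conserving and nonpreemptive. The successors of a job or transmission completed in slot $t$ become eligible in slot $t+1$, provided that all their inputs are present.

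### 3.2 Service DAG Model

**Assumption 1 (Identical layers).** A *layer* is a finite DAG with positive integer workloads, one source function, and one sink function distinct from the source. The service DAG consists of $H$ copies of a layer in series. Only $u_k$ can execute copy $k$. Each dependency carries one packet. Requests enter at $u_1$, and their outputs are delivered to $u_{H+1}$.

We call the sink of a layer its *merge* and the other functions its *body*. Let $b$ be the merge workload, $a$ the total body workload, and $R=a+b$.

There is only one valid mapping, that is, one choice of placement and routes. The frame length and mapping prices of DCNC-DAG therefore have no effect. NTO starts an eligible job of smallest hop grade, and grades increase along dependencies. Every body function has a path to its merge. Hence **a node starts a merge job only when it has no body work**.

### 3.3 Traffic Model

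**Assumption 2 (Bounded i.i.d. arrivals).** The arrival counts $A(t)\in\{0,\dots,A_{\max}\}$ are i.i.d. with mean $\lambda>0$, and $\rho=\lambda R<1$.

Put $p=\Pr\{A(t)\ge1\}\in(0,1)$ and $\alpha=\lambda a$, and define

$$\gamma=\min\Big\{\frac ab,\ \frac1{1-\alpha}\Big\},\qquad G_H=\sum_{j=0}^{H-1}\gamma^j. \tag{1}$$

Thus $\gamma>1$ exactly when $a>b$. Throughout, $c$, $C$, and $C_i$ are positive constants depending only on $a$, $b$, and the arrival law. The values of $c$ and $C$ may change between occurrences.

Let $I(t)$ be the number of incomplete requests at the beginning of slot $t$, including new arrivals. Let $D_H$ be the long-run average completion delay.

### 3.4 Queueing Dynamics

A node completes at most one job per slot, so each link adds exactly one slot of delay. We remove these delays by setting the clock of $u_k$ back by $k-1$ slots. A request that finishes at node $k$ in slot $t$ then enters node $k+1$ in slot $t+1$.

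At the beginning of slot $t$, after entries, let $n_k(t)$ be the number of requests at node $k$. Let $W_k(t)$ be their remaining work in layer $k$, and let $U_k(t)$ be the body part of that work. Define

$$L_k=n_1+\dots+n_k,\qquad L_0=0,\qquad Z_k=RL_{k-1}+W_k.$$

Let $N_k(s,t)$ count the requests entering node $k+1$ in slots $s+1,\dots,t$. In particular, $N_0$ counts external arrivals. For $s\le t$,

$$N_k(s,t)=N_0(s,t)+L_k(s)-L_k(t), \tag{2}$$

$$bn_k-b<W_k-U_k\le bn_k,\qquad n_k\le W_k\le Rn_k, \tag{3}$$

$$Z_k(t)\ge Z_k(s)+RN_0(s,t)-(t-s). \tag{4}$$

Relation (3) holds because at most one merge job is partly served. Relation (4) holds because $Z_k$ gains $R$ per external arrival and loses one per busy slot of node $k$. It is an equality if $W_k>0$ on $[s,t)$. Undoing the clock shift gives

$$I(t)=L_H(t-H)+N_0(t-H,t). \tag{5}$$

By (3), the pair $(U_k,W_k)$ determines $n_k$ and whether a merge is in progress. Hence $(U_k,W_k)_{k\le H}$ is a Markov chain whose transitions do not depend on how NTO breaks ties. Nodes $1,\dots,k$ are unaffected by later nodes.

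The *initially empty* system is empty at all times $t\le0$ and receives arrivals from slot 1 onward.

## 4 Delay Characterization

This section bounds the backlog from above, shows that bursts can grow at the same rate, and deduces the behavior of the mean delay.

### 4.1 Backlog Upper Bound

**Lemma 1 (Backlog bound).** *The chain is positive recurrent on the states reachable from the empty state. In both the stationary and the initially empty system, for all $t$ and all $x\ge H$,*

$$\Pr\{L_H(t)>CxG_H\}\le e^{-x}.$$

The two terms in (1) come from different constraints. A node can store only about $a/b$ units of finished work per unit of unfinished work, which limits the burstiness of its output. Also, new arrivals can prolong a period of body work only by a factor of about $1/(1-\alpha)$. Appendix A gives the proof.

Let $\ell_k$ be the stationary mean of $L_k$, which is nondecreasing in $k$. By Lemma 1, (5), and Little's law, $D_H$ exists almost surely and

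$$D_H=H+\ell_H/\lambda,\qquad \ell_H\le CHG_H. \tag{6}$$

### 4.2 Burst Amplification

**Lemma 2 (Amplification).** *Let $a>b$. There are constants $C_1\ge2$ and $C_2$ for which the following holds in both the stationary and the initially empty system. Given integers $g,H\ge1$, put*

$$x=g+H,\qquad T_k=\lceil C_1x\gamma^k\rceil,\qquad B_k=\max_{0\le t\le T_k}L_k(t).$$

*Let $\mathcal B$ be the event that each of the slots $1,\dots,g$ has an arrival. If*

$$g\ge C_2\Big(\sqrt x+\sum_{k=1}^H\gamma^{-k}\,\mathbb E[B_k]\Big), \tag{7}$$

*then $\Pr\{B_H\ge g\gamma^{H-1}/2\mid\mathcal B\}\ge1/2$.*

A node holds a burst until its body work is exhausted, collects the requests that arrive meanwhile, and releases them all in quick succession. Each layer multiplies the burst by $\gamma$, less an error governed by the backlog that would exist *without* the burst. This is why the expectations in (7) are unconditional. Appendix B gives the proof.

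### 4.3 Mean Delay and Backlog Tail

**Theorem 1 (Mean delay).** *Under Assumptions 1 and 2, for every frame length and every way of breaking NTO ties, DCNC-DAG satisfies the following.*

1. *If $a<b$, then $D_H\le CH$. If $a=b$, then $D_H\le CH^2$.*
2. *If $a>b$, then $c\,e^{c\sqrt H}\le D_H\le CH\gamma^H$ for all $H$. Moreover, for every integer $K\ge1$, some $H\in[K,CK^2]$ satisfies $D_H\ge c\gamma^H/H$.*

*Consequently, $\limsup_{H\to\infty}D_H^{1/H}=\max\{1,\gamma\}$.*

The next theorem identifies the same rate at every depth.

**Theorem 2 (Backlog tail).** *Under Assumptions 1 and 2 with $a>b$, for all $H\ge1$ and $y\ge CH^2$, the stationary backlog satisfies*

$$e^{-Cy}\le\Pr\{I>y\gamma^H\}\le e^{-cy}.$$

Appendix C proves both theorems.

**Remark 1 (The loss is due to scheduling).** Suppose that every node serves the oldest request first. Then $u_1$ is a single queue with service time $R$. Its departures are at least $R$ slots apart, so no request waits downstream. The mean delay is $(R+1)H+O(1)$, while every policy needs at least $(R+1)H$.

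**Remark 2 (A critical case).** Let $a=b=1$, with Bernoulli arrivals. A node picks up one request in each slot with an entry. In every other slot it releases one request, if it holds any. This is the carrier rule of the box-ball system [12]. That rule preserves the i.i.d. Bernoulli law of any density below $1/2$ [13, Theorem 1.8(a)], so here $D_H=HD_1$.

**Remark 3 (MoE weights).** Take one attention function, three experts, and one merge, with workloads proportional to those in [1, Appendix D]. Then $a:b=615:28$. With one such layer per node, $\gamma\approx1.92$ at load $\rho=1/2$.

## 5 Physical Network Stability Under Link Activation

This section shows that max-weight activation can turn the temporary peaks of Section 4 into permanent backlog.

Fix an integer $\mu\ge4$. Add nodes $v_1,v_2$ and links $(v_i,u_{H+1})$, all of capacity $\mu$. In every slot, each $v_i$ receives one auxiliary request, executes one unit-workload function, and produces one packet for $u_{H+1}$. All links remain ON, but at most one of the three links entering $u_{H+1}$ may be activated. The other links are always activated.

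When $a>b$ we have $\lambda<1/3$, so $\lambda+2/\mu<1$ and the rates lie in the interior of the capacity region. Every utilization tends to zero as $\lambda\to0$ and $\mu\to\infty$.

DCNC-DAG charges a request's packets to the virtual queues of their links when the request arrives. For a link $r$ with capacity $\mu_r$, charged packets $\widetilde A_r(t)$, and activation indicator $s_r(t)$,

$$\widetilde Q_r(t+1)=\big(\widetilde Q_r(t)+\widetilde A_r(t)-\mu_rs_r(t)\big)^+.$$

The activation maximizes $\sum_r\widetilde Q_r(t)\mu_rs_r$. Let $I(t)$ continue to count only pipeline requests.

**Theorem 3 (Logarithmic divergence).** *Suppose Assumptions 1 and 2 hold, $a>b$, and $H\ge H_0$, where $H_0$ depends only on $a$, $b$, and the arrival law. Start the above network empty. For every frame length and all tie-breaking rules, almost surely*

$$c\gamma^H\le\liminf_{t\to\infty}\frac{I(t)}{\log t}\le\limsup_{t\to\infty}\frac{I(t)}{\log t}\le C\gamma^H.$$

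*The physical queue of link $(u_H,u_{H+1})$ is not strongly stable.*

The last link receives only one activation per request. If an activation finds the physical queue empty, the loss is never made up. The backlog therefore follows the running maximum of the wired backlog. Appendix D gives the proof.

**Remark 4 (Waiting pools).** Give $u_{H+1}$ capacity $A_{\max}+1$. Place two unit-workload functions there: a source function with a local input, and a final function that joins its output with the output of layer $H$. Nothing upstream changes. The waiting pool at $u_{H+1}$ holds one packet for each request of an earlier slot that has not crossed the last link. It therefore also diverges as $\Theta(\gamma^H\log t)$.

## 6 Conclusion

The rate stability theorem for DCNC-DAG cannot be extended to strong stability. Even on wired pipelines, where the mean delay is finite, it cannot be extended to a delay bound polynomial in depth. For identical layers, polynomial delay holds exactly when the merge carries at least half of the work, and otherwise the upper growth rate is $\min\{a/b,1/(1-\lambda a)\}$. Whether the mean delay attains this rate along all depths remains open.

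## Appendix A: Proof of Lemma 1

Let $e_k(t)$ be the last slot $s\le t$ with $W_k(s)=0$. Node $k$ is busy strictly between $s=e_k(t)$ and $t$, so

$$Z_k(t)+(t-s)\le RL_{k-1}(s)+RN_0(s,t)+1. \tag{8}$$

### A.1 A Coarse Bound and Positive Recurrence

We first find constants $\beta>1$ and $\theta>0$ such that, for all $t_0$ and $z\ge0$,

$$\Pr\Big\{L_H(t_0)+\max_{k\le H}\big(t_0-e_k(t_0)\big)>\beta^H(1+z)\Big\}\le\beta^He^{-\theta z}. \tag{9}$$

Consider the initially empty system. Put $\epsilon=(1-\rho)/2$, $\delta=\epsilon(R+1)^{-H}/2$, and

$$X=1+\sup_{s\le t\le t_0}\big[RN_0(s,t)-(1-\epsilon)(t-s)-\delta(t_0-t)\big].$$

The variable $RA(t)-(1-\epsilon)$ is bounded and has negative mean. Choose $\theta>0$ at which its moment generating function is at most one. The supermartingale maximal inequality for each $t$, followed by a sum over $t$, gives

$$\Pr\{X>1+z\}\le\sum_{j\ge0}e^{-\theta(z+\delta j)}\le C(R+1)^He^{-\theta z}.$$

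Write $f(t)=X+\delta(t_0-t)$. We claim that, for $1\le k\le H$ and $t\le t_0$,

$$L_k(t)+\tfrac\epsilon2\big(t-e_k(t)\big)\le(R+1)^kf(t).$$

Let $s=e_k(t)$. Using $L_k\le Z_k$, (8), and induction from $L_0=0$,

$$\begin{aligned}
L_k(t)+\epsilon(t-s)&\le RL_{k-1}(s)+f(t)\\
&\le R(R+1)^{k-1}\big(f(t)+\delta(t-s)\big)+f(t)\\
&\le(R+1)^kf(t)+\tfrac\epsilon2(t-s).
\end{aligned}$$

This proves the claim, and taking $t=t_0$ gives (9).

A sufficiently long run without arrivals empties any state, so the chain is irreducible on the states reachable from empty. A bound on $L_H$ leaves finitely many states. Thus (9) makes the laws of the chain tight, and the chain is positive recurrent. In its stationary version on $\mathbb Z$, every $e_k(t)$ is finite almost surely, so the same proof gives (9) there.

### A.2 A Regular Window

Fix $t_0$ and $x\ge H$. Let $m=\lceil\beta^H(1+C'x)\rceil$ and $J_k=[t_0-(H-k)m,\ t_0]$ for $0\le k\le H$. For a large constant $C'$, (9) and a union bound show that, except with probability $e^{-x}/2$,

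$$t-e_k(t)\le m\qquad\text{for all }t\in J_0,\ k\le H.$$

In that case $t\in J_k$ implies $e_k(t)\in J_{k-1}$.

The window $J_0$ has at most $e^{Cx}$ slots. Let $\sigma=C''x\ge1$ for a large constant $C''$. By Hoeffding's inequality, except with probability $e^{-x}/2$,

$$N_0(s,t)\le\lambda(t-s)+\sqrt{\sigma(t-s)}\qquad\text{for all }s\le t\text{ in }J_0. \tag{10}$$

Assume both properties for the rest of this appendix.

### A.3 The Factor $a/b$

Let $w_k=\max_{J_k}W_k$. By (8) and (10),

$$w_1\le\sup_{d\ge0}\big[1+R\sqrt{\sigma d}-(1-\rho)d\big]\le C\sigma.$$

For $t\in J_{k+1}$ and $s=e_{k+1}(t)$,

$$W_{k+1}(t)\le RN_k(s,t)-(t-s)+1.$$

The requests counted by $N_k(s,t)$ received $RN_k(s,t)$ units of service at node $k$. At most $t-s$ units were given in $[s,t)$, and at most $Rn_k(s)-W_k(s)$ were given earlier. By (3), $Rn_k-W_k\le(a/b)W_k+R$. Hence

$$w_{k+1}\le(a/b)w_k+R+1.$$

Iterating, summing over $k$, and using $x\ge H$ gives

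$$L_H(t_0)\le\sum_{k\le H}w_k\le Cx\sum_{j<H}(a/b)^j. \tag{11}$$

### A.4 The Factor $1/(1-\alpha)$

For $t\in J_k$, put $s=e_k(t)$, $d=t-s$, and

$$l=L_{k-1}(s)=L_k(s),\qquad P=l+N_0(s,t),\qquad n=N_k(s,t).$$

By (2), $L_k(t)=P-n$. Between $s$ and $t$, node $k$ serves at most $aP$ units of body work and $bn+b-1$ units of merge work. Therefore

$$d\le aP+bn+b.$$

By (10), $P\le l+\lambda d+\sqrt{\sigma d}$. Substituting the bound on $d$ into $\lambda d$ and using $\lambda b<1-\alpha$ gives

$$(1-\alpha)L_k(t)\le l+1+\sqrt{\sigma d}.$$

Also $d\le RP+b\le Rl+\rho d+R\sqrt{\sigma d}+b$, so $d\le C(l+\sigma)$.

It follows that $y_k=(\sigma+\max_{J_k}L_k)^{1/2}$ satisfies

$$\sqrt{1-\alpha}\;y_k\le y_{k-1}+C\sqrt\sigma,\qquad y_0=\sqrt\sigma.$$

Hence $L_H(t_0)\le y_H^2\le Cx(1-\alpha)^{-H}$. Use this bound if $\gamma=1/(1-\alpha)$, and use (11) otherwise. In both cases $L_H(t_0)\le CxG_H$. ∎

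When $a>b$, we have $G_k\le C\gamma^k$. Lemma 1 and a union bound then give, for integers $T\ge1$ and all $z\ge0$,

$$\Pr\Big\{\max_{0\le t\le T}L_k(t)>C\gamma^k\big(k+\log(T+1)+z\big)\Big\}\le e^{-z}. \tag{12}$$

## Appendix B: Proof of Lemma 2

### B.1 Coupling

Take a *reference* system with the unconditional law, and mark its quantities with hats. Construct a *burst* system with the same state at slot 0 and the same arrivals after slot $g$. Its arrivals in slots $1,\dots,g$ are drawn independently, conditioned to be positive. The burst system has the law of the original system given $\mathcal B$, and $\Pr(\mathcal B)=p^g$. In this appendix, unmarked quantities belong to the burst system.

Let $\tau_0=g$. Let $\tau_k$ be the first slot $t\ge\tau_{k-1}$ at which node $k$ is empty in both systems. By induction, nodes $1,\dots,k$ have the same states in both systems from $\tau_k$ onward. In particular,

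$$L_k(t)=\hat L_k(t)\qquad\text{for }t\ge\tau_k. \tag{13}$$

After $\tau_{k-1}$, the workloads $W_k$ and $\hat W_k$ follow the same monotone recursion with the same input. Thus **in one of the two systems, node $k$ is busy throughout $[\tau_{k-1},\tau_k)$**.

Define

$$F_k=\max_{g\le s\le t\le T_k}|N_0(s,t)-\lambda(t-s)|,\qquad \omega_k=1+\hat B_k+F_k.$$

The sequence $\omega_k$ is nondecreasing. Doob's inequality gives $\mathbb E[F_k]\le C\sqrt{T_k}$.

### B.2 The Coupling Times Stay in Their Windows

We choose $C_1$ so that, with probability at least $3/4$,

$$\tau_k\le T_k\qquad\text{for all }k\le H. \tag{14}$$

In this subsection, $C$ does not depend on $C_1$. Apply (12) with $z=g\log(1/p)+k+4$. Conditioning on $\mathcal B$ multiplies probabilities by at most $p^{-g}$. Hence each of $B_k$ and $\hat B_k$ exceeds $C\gamma^k(x+\log C_1)$ with probability at most $e^{-k-4}$. Markov's inequality gives $\Pr\{F_k>T_k^{3/4}\}\le CT_k^{-1/4}$. For large $C_1$, all these probabilities sum to at most $1/4$.

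Suppose none of these events occurs. Clearly $\tau_0\le T_0$. If $\tau_{k-1}\le T_{k-1}$ and $\tau_k>T_k$, then node $k$ is busy throughout $[T_{k-1},T_k]$ in one system. Equality in (4), together with $0\le Z_k\le RL_k$, gives

$$(1-\rho)(T_k-T_{k-1})\le R\max\{B_k,\hat B_k\}+RF_k\le Cx\gamma^k\big(\log C_1+C_1^{3/4}\big).$$

The left side is at least $(1-\rho)\big(C_1x\gamma^k(1-1/\gamma)-1\big)$. This is a contradiction for large $C_1$, which proves (14). Fix such a $C_1$.

### B.3 Growth Across One Layer

Assume (14). Let $s_k$ be the first slot $t\ge\tau_{k-1}$ with $U_k(t)=0$, so that $s_k\le\tau_k$. Put $h_k=L_k(s_k)$.

Node 1 has body work throughout $[1,s_1)$ and starts no merge in that interval. None of the requests arriving in slots $1,\dots,g$ has left it by $s_1$, so $h_1\ge g$. We now prove that

$$h_{k+1}\ge\gamma h_k-C\omega_{k+1}\qquad(1\le k<H). \tag{15}$$

Write $s=s_k$, $\tau=\tau_k$, $t=s_{k+1}$, and $v=(1-\rho)/b$. Then $g\le s\le\tau\le t\le T_{k+1}$. In this subsection, $X\lesssim Y$ and $Y\gtrsim X$ both mean $X\le Y+C\omega_{k+1}$. To this accuracy, the number of arrivals in a subinterval of $[s,t]$ is $\lambda$ times its length. By (13),

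$$L_{k-1}(s)\lesssim0,\qquad L_k(\tau)\lesssim0,\qquad L_k(t)\lesssim0.$$

Two estimates describe how node $k$ releases the burst:

$$L_k(u)\lesssim v(\tau-u)\qquad(s\le u\le\tau), \tag{16}$$

$$v(\tau-s)\lesssim h_k. \tag{17}$$

For (16), relations (3) and (4) give

$$bL_k(u)\le Z_k(u)+b\lesssim Z_k(\tau)+(1-\rho)(\tau-u),$$

and $Z_k(\tau)\le RL_k(\tau)\lesssim0$.

For (17), apply equality in (4) to the system whose node $k$ is busy on $[s,\tau)$. This gives $(1-\rho)(\tau-s)\lesssim\max\{Z_k(s),\hat Z_k(s)\}$. Here $\hat Z_k(s)\le R\hat B_k\lesssim0$. Since $U_k(s)=0$, (3) gives $Z_k(s)\le RL_{k-1}(s)+bn_k(s)\lesssim bh_k$.

We distinguish two cases at node $k+1$.

*Case 1: $U_{k+1}$ vanishes somewhere in $[s,\tau]$.* Let $u$ be the last such slot. Then $U_{k+1}>0$ strictly between $u$ and $t$, so no merge starts there. At most $b$ slots of $[u,t)$ are idle or spent on a merge. The others serve body work that entered after $u$. By (2),

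$$t-u\le aN_k(u,t)+b\lesssim aL_k(u)+\alpha(t-u).$$

By (16), $t-u\lesssim\kappa(\tau-u)$, where $\kappa=av/(1-\alpha)$. Adding $u-s$ and using (17) yields

$$v(t-s)\lesssim\max\{1,\kappa\}\,h_k.$$

Since $U_{k+1}(t)=0$, relations (3) and (4) give

$$bh_{k+1}\ge W_{k+1}(t)=Z_{k+1}(t)-RL_k(t)\gtrsim Rh_k-(1-\rho)(t-s).$$

Thus $h_{k+1}\gtrsim(R/b-\max\{1,\kappa\})h_k$. Because $R\alpha=a\rho$,

$$\frac Rb-1=\frac ab,\qquad \frac Rb-\kappa=\frac{R(1-\alpha)-a(1-\rho)}{b(1-\alpha)}=\frac1{1-\alpha}.$$

The coefficient of $h_k$ is therefore $\gamma$.

*Case 2: $U_{k+1}>0$ throughout $[s,\tau]$.* Then $U_{k+1}>0$ throughout $[s,t)$. All body work entering in $(s,t]$ has been served by $t$. By (2),

$$t-s\ge aN_k(s,t)\gtrsim ah_k+\alpha(t-s),$$

so $t-s\gtrsim ah_k/(1-\alpha)$. No merge starts in $[s,t)$, so at most one request leaves node $k+1$. Hence

$$h_{k+1}\ge h_k+N_0(s,t)-1\gtrsim h_k+\frac{\alpha h_k}{1-\alpha}=\frac{h_k}{1-\alpha}\ge\gamma h_k.$$

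This proves (15).

### B.4 Iteration

On the event (14), iterating (15) gives

$$B_H\ge h_H\ge\gamma^{H-1}\Big(g-C\sum_{k=1}^H\gamma^{-k}\omega_k\Big).$$

The sum has mean at most $C\sqrt x+\sum_k\gamma^{-k}\mathbb E[\hat B_k]$. With probability at least $3/4$, it is at most four times its mean. For large $C_2$, condition (7) then makes the bracket at least $g/2$. This event and (14) hold together with probability at least $1/2$. ∎

## Appendix C: Mean Delay and Backlog Tail

The upper bounds in Theorem 1 follow from (6). For the remaining statements, assume $a>b$. Integrating (12) shows that, in the notation of Lemma 2,

$$\gamma^{-k}\,\mathbb E[B_k]\le C(k+\log x)\le C(k+\sqrt x). \tag{18}$$

### C.1 From Means to Maxima

In the stationary system, for every integer $T\ge\max\{1,\ell_k\}$,

$$\mathbb E\Big[\max_{0\le t\le T}L_k(t)\Big]\le10\sqrt{T\ell_k}. \tag{19}$$

To see this, let $B$ be the maximum and put $S=\sum_{t=0}^{2T}L_k(t)$. Since $L_k$ falls by at most one per slot, $S\ge(B/2)\min\{B/2,T\}$. Thus $B\le2\sqrt S+2S/T$. Now $\mathbb E[S]\le3T\ell_k$, and Jensen's inequality gives (19).

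### C.2 Proof of Theorem 1

We work in the stationary system. Fix $K\ge1$. We will choose a large integer $M$ and a small $\eta\in(0,1]$, both independent of $K$. Until they are fixed, $C$ depends on neither. Put

$$g=MK^2,\qquad H=\Big\lceil g\max\Big\{1,\frac{\log(1/p)}{\log\gamma}\Big\}\Big\rceil.$$

Then $\gamma^Hp^g\ge1$, $x\le2H$, and $x\le Cg$. Suppose, for a contradiction, that

$$\ell_k\le\eta\gamma^k/k\qquad\text{for all }K\le k\le H. \tag{20}$$

*A burst survives.* Use (18) for $k<K$, and use (19) and (20) for $k\ge K$. This gives

$$\begin{aligned}
\sqrt x+\sum_{k\le H}\gamma^{-k}\mathbb E[B_k]&\le C(K^2+K\sqrt x)+C\sum_{k=K}^H\sqrt{\eta x/k}\\
&\le Cg\big(M^{-1/2}+\eta^{1/2}\big).
\end{aligned}$$

For large $M$ and small $\eta$, condition (7) holds.

*Bursts are frequent.* Starting at slot 1, take $n=\lfloor T_H/g\rfloor\ge\gamma^H$ consecutive blocks of $g$ slots. Let $Y$ count the blocks with an arrival in every slot. It is binomial with mean $np^g\ge1$, so $\mathbb E[Y^2]\le2(\mathbb E[Y])^2$.

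Let $\mathcal F$ be the event that $\max_{0\le t\le2T_H}L_H(t)\ge g\gamma^{H-1}/2$. By stationarity and Lemma 2, $\mathcal F$ has conditional probability at least $1/2$ given that any specified block is counted by $Y$. Hence $\mathbb E[Y\mathbf 1_{\mathcal F}]\ge\mathbb E[Y]/2$. The Cauchy–Schwarz inequality gives $\Pr(\mathcal F)\ge1/8$.

*Contradiction.* By (19) and (20),

$$\frac{g\gamma^{H-1}}{16}\le10\sqrt{2T_H\ell_H}\le C\gamma^H\sqrt{x/H}\le C\gamma^H.$$

Since $g\ge M$, this fails for large $M$.

With $M$ and $\eta$ now fixed, some $k\in[K,CK^2]$ has $\ell_k>\eta\gamma^k/k$. By (6), $D_k\ge c\gamma^k/k$.

Given any large depth $H$, apply this with $K=\lfloor\sqrt{H/C}\rfloor$. Monotonicity of $\ell_k$ gives

$$\ell_H\ge\eta\inf_{k\ge K}\gamma^k/k\ge c\,e^{c\sqrt H}.$$

Small depths are covered by decreasing $c$. The formula for the limit superior follows from these bounds and $D_H\ge H$. ∎

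### C.3 Proof of Theorem 2

The upper bound follows from Lemma 1 and $I(t)\le L_H(t-H)+HA_{\max}$.

For the lower bound, let $g\ge C_3H^2$ with $C_3\ge1$, so that $x\le2g$. By (18), the bracket in (7) is at most $C(H^2+H\sqrt x)\le Cg/\sqrt{C_3}$. Thus (7) holds for large $C_3$. In both the stationary and the initially empty system,

$$\Pr\{B_H\ge g\gamma^{H-1}/2\}\ge p^g/2\qquad(g\ge C_3H^2). \tag{21}$$

In the stationary system, a union bound over slots gives

$$\Pr\{L_H(0)\ge g\gamma^{H-1}/2\}\ge\frac{p^g}{2(T_H+1)}\ge e^{-Cg}.$$

Take $g=\lfloor2\gamma y\rfloor+1$ and use (5). ∎

## Appendix D: Proof of Theorem 3

Let $I^\circ(t)$ be the backlog of the wired pipeline under the same arrivals, and let $I^*(t)=\max_{s\le t}I^\circ(s)$. The workloads at $u_1,\dots,u_H$ are the same in both networks.

### D.1 Peaks of the Wired Pipeline

We show that almost surely, for all large $t$,

$$c\gamma^H\log t\le I^*(t)\le C\gamma^H\log t. \tag{22}$$

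The upper bound follows from Lemma 1 with $x=2\log t$, the Borel–Cantelli lemma, and (5).

For the lower bound, split the trajectory at its visits to the empty state. The resulting cycles are i.i.d. with finite mean length. Only the first $T_H$ cycles can contribute to $B_H$. By (21), each cycle reaches $L_H\ge g\gamma^{H-1}/2$ with probability at least $p^g/(2T_H)$.

For large $n$, choose $g=\lfloor\log n/(2\log(1/p))\rfloor$. Then $p^g\ge n^{-1/2}$, and $T_H=O(\log n)$ for fixed $H$. The probability that none of the first $n$ cycles reaches this level is at most $\exp(-\sqrt n/(2T_H))$, which is summable in $n$. Almost surely these cycles occupy $O(n)$ slots. The Borel–Cantelli lemma and (5) now give the lower bound in (22).

### D.2 The Virtual Queue Is Small

Let $q$ be the virtual queue of $e=(u_H,u_{H+1})$, and let $q_1,q_2$ be those of the auxiliary links. Put $V=q+(q_1+q_2)/\mu$.

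If $V(t)\ge3\mu^2$, the largest of the weights $q,\mu q_1,\mu q_2$ is at least $\mu^2$. The activated virtual queue then uses its full capacity, so

$$V(t+1)=V(t)+A(t)+2/\mu-1\le V(t)+A(t)-1/2.$$

In any slot, $V$ increases by at most $A_{\max}+1$. Therefore

$$V(t)\le3\mu^2+A_{\max}+1+\max_{s\le t}\sum_{i=s}^{t-1}\big(A(i)-\tfrac12\big).$$

Since $\lambda<1/3$, the last term has an exponential tail uniformly in $t$. By the Borel–Cantelli lemma, almost surely for all large $t$,

$$\max_{s\le t}q(s)\le C\log t, \tag{23}$$

where $C$ is independent of $H$ and $\mu$.

### D.3 Unused Activations Accumulate

At every slot $t\ge2$, at least one auxiliary link was inactive in the preceding slot, so its virtual queue is positive. Under any tie-breaking rule, $e$ is therefore activated only if $q(t)\ge1$. Hence

$$q(t+1)=q(t)+A(t)-s_e(t)\qquad(t\ge2).$$

Let $\Delta(t)=I(t)-A(t)-q(t)$, so that $\Delta(2)\in\{0,1\}$. For $t\ge2$, the increment $\Delta(t+1)-\Delta(t)$ equals $s_e(t)$ minus the number of packets delivered over $e$ in slot $t$. It is one if $e$ is activated with no eligible packet, and zero otherwise.

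We always have $I\ge I^\circ$. Since $\Delta$ is nondecreasing,

$$I(t)\ge\Delta(s)\ge I^\circ(s)-A_{\max}-q(s)\qquad(2\le s\le t).$$

If $\Delta$ increases in slot $s$, then $e$ has no eligible packet, so $I(s)=I^\circ(s)$ and $\Delta(s+1)\le I^\circ(s)+1$. Thus $\Delta(t)\le I^*(t)+1$. Combining the two directions gives

$$|I(t)-I^*(t)|\le\max_{s\le t}q(s)+A_{\max}+1.$$

Choose $H_0$ so that $c\gamma^{H_0}$ in (22) is at least twice the constant in (23). The almost sure bounds follow.

Finally, the physical queue of $e$ is at least $I(t)-I^\circ(t)$. Lemma 1 bounds $\mathbb E[I^\circ(t)]$ uniformly in $t$, while Fatou's lemma gives $\mathbb E[I(t)]\to\infty$. The expected length of that queue tends to infinity, so it is not strongly stable. ∎

## References

[1] P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, "Throughput-optimal control of distributed computing networks for service DAGs," arXiv:2611.05007, 2026.

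[2] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641, 2016.

[3] J. Zhang, A. Sinha, J. Llorca, A. Tulino, and E. Modiano, "Optimal control of distributed computing networks with mixed-cast traffic flows," arXiv:1805.10527, 2018.

[4] D. Gamarnik, "Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks," *SIAM J. Comput.*, vol. 32, 2003.

[5] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, vol. 48, 2001.

[6] M. Weinard, "The necessity of timekeeping in adversarial queueing," in *Proc. WEA*, 2005.

[7] L. Bui, R. Srikant, and A. Stolyar, "Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing," arXiv:0901.1312, 2009.

[8] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Trans. Autom. Control*, vol. 36, 1991.

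[9] J. G. Dai and G. Weiss, "Stability and instability of fluid models for reentrant lines," *Math. Oper. Res.*, vol. 21, 1996.

[10] A. Stolyar, "Large number of queues in tandem: Scaling properties under back-pressure algorithm," arXiv:1002.3940, 2010.

[11] G. F. Newell and R. B. Potts, "Maintaining a bus schedule," in *Proc. 2nd Australian Road Research Board Conf.*, 1964.

[12] D. Takahashi and J. Satsuma, "A soliton cellular automaton," *J. Phys. Soc. Japan*, vol. 59, 1990.

[13] D. A. Croydon, T. Kato, M. Sasada, and S. Tsujimoto, "Dynamics of the box-ball system with random initial conditions via Pitman's transformation," arXiv:1806.02147, 2018.
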